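# The Last-Step Minimax Bound by a Chord Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit on-line density estimation with a one-dimensional exponential family and instances from an interval. Takimoto and Warmuth proved that the Last-step Minimax Algorithm has regret at most $M\ln T+O(1)$ after $T$ trials, for an explicit constant $M$. We give a shorter proof that uses no asymptotic expansion. The worst-case increase of the regret in a trial is written exactly in terms of the gap between a convex function and one of its chords, and Rolle's theorem bounds this gap. The proof makes the additive constant explicit and does not need the original assumption on the third derivative. The same identity shows that the Bernoulli family is extremal, which gives the bound $M\ln(T+1)+M$ whenever $M$ is finite.

## 1 Introduction

A learner and an adversary play the following game with a family of densities $\{p(\cdot|\theta)\mid\theta\in\Theta\}$. At trial $t$ the learner commits to $\theta_t$, the adversary answers with $x_t\in[A,B]$, and the learner pays $L(x_t,\theta_t)=-\ln p(x_t|\theta_t)$. After $T$ trials the *regret* is

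$$\sum_{t=1}^T L(x_t,\theta_t)-\inf_{\theta\in\Theta}\sum_{t=1}^T L(x_t,\theta).$$

The *Last-step Minimax Algorithm* picks the $\theta_t$ that would minimize the worst-case regret if the game stopped after trial $t$. Forster [2] introduced this principle for linear regression, and Takimoto and Warmuth [11] carried it over to density estimation.

Their main result [11, Theorem 2] concerns a one-dimensional exponential family whose cumulant function has dual $F$. It says that if $F''$ and $F'''$ are bounded on $[A,B]$, then the regret is at most $M\ln T+O(1)$, where

$$M=\sup_{A<u<B}\frac{F''(u)(u-A)(B-u)}{2}. \tag{1}$$

Their proof, the only earlier one we know, first solves for the prediction. It then makes three Taylor expansions: one for the prediction, one for the cumulant function at that prediction, and one for the off-line loss. The constant $M$ emerges after these are combined and the larger terms cancel.

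We replace this computation by an identity. Let $m$ be the average of the past instances, and let $[a,b]$ be the interval of possible next averages. Let $\Delta$ be the vertical gap between $F$ and its chord over $[a,b]$. Then the worst-case increase of the regret in trial $t$ is exactly

$$\max_{[a,b]}\Delta+(t-1)\Delta(m).$$

The error formula for linear interpolation bounds the first term by $O(1/t^2)$ and the second by $M/t$. Summing over $t$ gives the theorem, with no use of $F'''$. The complete argument consists of Lemma 1 and the proof of Theorem 2, and it relies on no result of [11].

Section 4 is not needed for the main theorem. It proves the other bound of [11], namely $\frac12\ln(T+1)+\frac12$ for a Bernoulli, where $F''$ is unbounded. Theorem 3 then transfers that bound to every family with $M<\infty$, so that both results of [11] become special cases of one inequality.

### Related Regret Bounds

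Azoury and Warmuth [1] analyze the closely related Forward Algorithm by means of Bregman divergences. When the learner may predict with a density outside the family, the last-step principle gives the sequential version [7] of Shtarkov's normalized maximum likelihood [9]. Kotłowski and Grünwald [5] obtain the regret bound $(k/2)\ln T+O(1)$ for that strategy with $k$-dimensional exponential families. It agrees with the present algorithm for a Bernoulli but not in general.

For predictions inside the family, Grünwald and Kotłowski [4] prove lower bounds in which the coefficient of $\ln T$ is half the ratio of the data variance to the model variance. The constant (1) has the same form: $1/F''(u)$ is the model variance, and $(u-A)(B-u)$ is the largest variance of a distribution on $[A,B]$ with mean $u$.

Several of our ingredients are borrowed. The telescoping of the regret and the formula for the prediction appear in [11]. Reading a loss as a tangent line goes back at least to Savage [8]. The curvature comparison used for Theorem 3 is the condition by which van Erven, Reid and Williamson [12] characterize mixability. Painsky and Wornell [6] use such a comparison to bound Bregman divergences by relative entropy. Frongillo, Luo, Mehta and Schneider [3, Proposition 1.12] use it to prove logarithmic regret for a different, randomized forecaster. What we add is the chord identity and the proofs of Theorems 2 and 3 based on it.

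## 2 On-line Density Estimation with an Exponential Family

A one-dimensional exponential family has densities $p(x|\theta)=p_0(x)\exp(\theta x-G(\theta))$. The cumulant function $G$ is strictly convex. The factor $p_0$ cancels from the regret, so we take

$$L(x,\theta)=G(\theta)-\theta x.$$

The dual of $G$ is $F(u)=\sup_{\theta\in\Theta}(\theta u-G(\theta))$. If $\mu=G'(\theta)$ is an expectation parameter, then $\theta=F'(\mu)$, and this $\theta$ is the unique minimizer of $L(\mu,\cdot)$. In particular $G(\theta)=\theta\mu-F(\mu)$, and so

$$L(x,F'(\mu))=-\bigl(F(\mu)+F'(\mu)(x-\mu)\bigr). \tag{2}$$

That is, the loss is the negative of the tangent to $F$ at $\mu$, evaluated at $x$.

Throughout, $A<B$, the points of $(A,B)$ are expectation parameters, and $F$ is continuous on $[A,B]$ and twice differentiable on $(A,B)$. These conditions hold under the hypotheses of either theorem of [11].

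For a sequence $x^T=(x_1,\dots,x_T)\in[A,B]^T$, put $m_t=(x_1+\dots+x_t)/t$, and fix any $m_0\in[A,B]$. By the definition of $F$, the best off-line loss on the first $t$ instances is $-tF(m_t)$. The regret is therefore

$$R(x^T)=\sum_{t=1}^T L(x_t,\theta_t)+TF(m_T). \tag{3}$$

## 3 Last-step Minimax Algorithm

### 3.1 The game in a single trial

Fix a trial $t$ and write $m=m_{t-1}$. An instance $x$ moves the average to

$$y(x)=\frac{(t-1)m+x}{t}.$$

By (3), if the learner predicts $\theta$, the regret increases by

$$\delta_t(\theta,x)=L(x,\theta)+tF(y(x))-(t-1)F(m). \tag{4}$$

The regret of the earlier trials is already fixed. Hence the algorithm chooses the $\theta_t$ that attains

$$V_t=\inf_{\theta\in\Theta}\ \sup_{x\in[A,B]}\delta_t(\theta,x),$$

and its regret satisfies

$$R(x^T)=\sum_{t=1}^T\delta_t(\theta_t,x_t)\le\sum_{t=1}^T V_t. \tag{5}$$

### 3.2 Analysis by a chord

Let $a=y(A)$ and $b=y(B)$. The interval $[a,b]$ has length $(B-A)/t$ and contains $m=y(m)$. Let $\ell$ be the affine function that agrees with $F$ at $a$ and $b$, and put

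$$\Delta=\ell-F.$$

On $[a,b]$ the gap $\Delta$ is concave and nonnegative, and it vanishes at both ends.

**Lemma 1.** *The prediction $\theta_t$ is the slope of $\ell$, and*

$$V_t=\delta_t(\theta_t,A)=\delta_t(\theta_t,B)=\max_{[a,b]}\Delta+(t-1)\Delta(m).$$

*Proof.* By Rolle's theorem, $\Delta'(\mu)=0$ for some $\mu\in(a,b)$. This $\mu$ maximizes $\Delta$, and $s=F'(\mu)$ is the slope of $\ell$. The tangent to $F$ at $\mu$ is thus $\ell-\Delta(\mu)$, and (2) gives $L(x,s)=\Delta(\mu)-\ell(x)$. Since $\ell$ is affine, $\ell(x)=t\ell(y(x))-(t-1)\ell(m)$. Substituting into (4), we get

$$\delta_t(s,x)=\Delta(\mu)+(t-1)\Delta(m)-t\Delta(y(x)).$$

This is largest at $x=A$ and $x=B$, where the last term vanishes.

For any $\theta\ne s$, the difference $\delta_t(\theta,x)-\delta_t(s,x)=L(x,\theta)-L(x,s)$ is affine in $x$ and positive at $x=\mu$. It is therefore positive at $A$ or at $B$, so $s$ is the unique minimax prediction. ∎

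The proof also shows that the prediction and the value stay the same if the adversary may choose only from $\{A,B\}$.

## 4 Density Estimation with a Bernoulli

Here $[A,B]=[0,1]$ and $F$ is the negative entropy $H(u)=u\ln u+(1-u)\ln(1-u)$. We compute $V_t$ as the logarithm of a normalizing constant, as is customary for sequential normalized maximum likelihood [5, 7, 10]. No novelty is claimed for this computation. We give it in full because the corresponding concavity step is stated without proof in [11]. With the convention $0^0=1$, define

$$\varphi(z)=\frac{(z+1)^{z+1}}{z^z}\qquad(z\ge0).$$

**Theorem 1.** *For a Bernoulli, every $t\ge1$ and every real $m\in[0,1]$ satisfy*

$$V_t\le\frac12\ln\frac{\varphi(t)}{\varphi(t-1)}. \tag{6}$$

*Consequently, the Last-step Minimax Algorithm has $R(x^T)\le\frac12\ln(T+1)+\frac12$ for all $x^T\in\{0,1\}^T$.*

*Proof.* Put $n=t-1$ and $k=nm$. Exponentiating the equalities $V_t=\delta_t(\theta_t,1)=\delta_t(\theta_t,0)$ of Lemma 1 gives

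$$e^{V_t}p(1|\theta_t)=\frac{\varphi(k)}{\varphi(n)},\qquad e^{V_t}p(0|\theta_t)=\frac{\varphi(n-k)}{\varphi(n)}. \tag{7}$$

The continuous function $\varphi$ is concave, because for $z>0$ the Cauchy–Schwarz inequality yields

$$\frac{\varphi''(z)}{\varphi(z)}=\Bigl(\int_z^{z+1}\frac{du}{u}\Bigr)^2-\int_z^{z+1}\frac{du}{u^2}\le0.$$

Add the two equations in (7), and note that $4\varphi(n/2)^2=(n+2)^{n+2}/n^n=\varphi(n)\varphi(n+1)$. We obtain

$$e^{V_t}=\frac{\varphi(k)+\varphi(n-k)}{\varphi(n)}\le\frac{2\varphi(n/2)}{\varphi(n)}=\sqrt{\frac{\varphi(n+1)}{\varphi(n)}},$$

which is (6). Since $\varphi(0)=1$, these bounds sum to $\frac12\ln\varphi(T)$. Finally, $\varphi(T)=(T+1)(1+1/T)^T\le e(T+1)$. ∎

## 5 Density Estimation with a General Exponential Family

We now prove the main theorem from Lemma 1 and the error formula for linear interpolation. That formula says that for each $u\in[a,b]$ there is a $\xi\in(a,b)$ with

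$$\Delta(u)=\tfrac12F''(\xi)(u-a)(b-u). \tag{8}$$

At the endpoints this is trivial. For $a<u<b$, choose $c$ so that $w\mapsto\Delta(w)-c(w-a)(b-w)$ vanishes at $u$. This function also vanishes at $a$ and $b$, so by Rolle's theorem its second derivative $2c-F''$ has a zero $\xi\in(a,b)$.

**Theorem 2.** *Suppose that $F''\le K$ on $(A,B)$, and let $M$ be as in (1). Then for all $x^T\in[A,B]^T$, the Last-step Minimax Algorithm satisfies*

$$R(x^T)\le M\ln T+\frac{K(B-A)^2}{4}.$$

*Proof.* We bound the two terms of Lemma 1. Since $b-a=(B-A)/t$, formula (8) gives

$$\max_{[a,b]}\Delta\le\frac{K(B-A)^2}{8t^2}.$$

For the second term, let $v(u)=(u-A)(B-u)$. We have $m-a=(m-A)/t$ and $b-m=(B-m)/t$. So (8) gives $\Delta(m)=F''(\xi)v(m)/(2t^2)$ for some $\xi\in(a,b)$. Write $\xi=\frac{t-1}{t}m+\frac1t x$ with $x\in[A,B]$. As $v$ is concave and $v(x)\ge0$, we have $v(\xi)\ge\frac{t-1}{t}v(m)$. Hence

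$$(t-1)\Delta(m)\le\frac{F''(\xi)v(\xi)}{2t}\le\frac Mt.$$

The left-hand side is zero when $t=1$. By (5),

$$R(x^T)\le\sum_{t=2}^T\frac Mt+\frac{K(B-A)^2}{8}\sum_{t=1}^T\frac1{t^2}\le M\ln T+\frac{K(B-A)^2}{4}.\qquad∎$$

Under the hypotheses of [11, Theorem 2], $F''$ is continuous on $[A,B]$, so (1) equals the maximum over $[A,B]$ used there. That theorem is thus proved in full, with the same leading constant.

The value in Lemma 1 is monotone in the gap $\Delta$. Combined with the Bernoulli case, this removes the need for $K$ as well.

**Theorem 3.** *Suppose only that $M<\infty$. Then for all $x^T\in[A,B]^T$, the Last-step Minimax Algorithm satisfies*

$$R(x^T)\le M\ln(T+1)+M.$$

*Proof.* The function $\tilde H(u)=H\bigl(\frac{u-A}{B-A}\bigr)$ has second derivative $1/((u-A)(B-u))$. By (1), $2M\tilde H-F$ is convex on $[A,B]$, so it lies below its chord over $[a,b]$. This says that $\Delta\le2M\tilde\Delta$ on $[a,b]$, where $\tilde\Delta$ is the gap between $\tilde H$ and its own chord over $[a,b]$. Lemma 1 now gives

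$$V_t\le2M\Bigl(\max_{[a,b]}\tilde\Delta+(t-1)\tilde\Delta(m)\Bigr).$$

Rescale $[A,B]$ to $[0,1]$ and apply Lemma 1 again. The expression in parentheses is then the Bernoulli value in trial $t$ at past average $(m-A)/(B-A)$. By (6), $V_t\le M\ln(\varphi(t)/\varphi(t-1))$. Summing over $t$, we get $R(x^T)\le M\ln\varphi(T)\le M\ln(T+1)+M$. ∎

### 5.1 Density estimation with a Gaussian or a Gamma

A unit-variance Gaussian has $F''(u)=1$, and so $M=(B-A)^2/8$. A Gamma with shape parameter one has $F''(u)=1/u^2$, and so $M=(B-A)^2/(8AB)$ when $A>0$. These are the leading constants found in [11]. In both cases Theorem 3 replaces the bound $M\ln T+O(1)$ by the explicit bound $M\ln(T+1)+M$.

### 5.2 Density estimation with a Poisson

A Poisson has $F(u)=u\ln u-u$. For instances in $[0,B]$, the second derivative $F''(u)=1/u$ is unbounded, so neither theorem of [11] applies. Nevertheless $M=B/2$, and Theorem 3 gives

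$$R(x^T)\le\frac B2\bigl(\ln(T+1)+1\bigr).$$
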